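# Lower bounds for spike and slab variational Bayes in high dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field spike and slab variational Bayes (VB) is known to estimate a sparse logistic regression vector at the same rate as the posterior it approximates. We show that this does not extend to variable selection. We construct bounded, well-conditioned designs on which the posterior selects the true model, while the global VB optimum has false discovery proportion tending to one and true positive rate tending to zero. This can happen when the sparsity $s_0$ exceeds $\log p$ by an arbitrarily slowly growing factor. We also prove that, under bounded upper sparse eigenvalues, the Kullback–Leibler divergence between VB and the posterior has worst-case order $s_0/\underline\kappa$, where $\underline\kappa$ is the compatibility constant. This removes a factor $\log p$ from the known bound and needs no signal strength condition.

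## 1 Introduction

Consider independent labels $Y_1,\dots,Y_n\in\{0,1\}$, linked to deterministic feature vectors $x_1,\dots,x_n\in\mathbb R^p$ by
$$P_\theta(Y_i=1)=\Psi(x_i^\top\theta),\qquad \Psi(t)=\frac{e^t}{1+e^t}.\tag{1}$$
We take $n\le p$, with a true parameter having $s_0\ll n$ non-zero entries. A model selection prior gives a posterior $\Pi(\cdot|Y)$ on $2^p$ models. Mean-field variational Bayes (VB) replaces it by the product $Q^*$ of spike and slab distributions that is nearest in Kullback–Leibler (KL) divergence.

Ray, Szabó and Clara [17] proved that, up to slowly diverging factors, $Q^*$ contracts at the minimax rate and selects models of size $s_0$. Their central estimate is $\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\lesssim s_0\log p$. They also observed low false discovery rates in simulations, and proposed studying the method for variable selection and multiple testing. This leaves two questions. Does $Q^*$ inherit the selection properties of the posterior? And how large is the KL divergence really?

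The answer to the first is no, even for the global optimizer and under all the assumptions of [17]. In one example the posterior finds the true model, while $Q^*$ confidently selects an essentially disjoint model that is $K$ times larger, for any prescribed $K$. In another, a single design and a single truth defeat VB for every prior in the class at once, so tuning does not help.

For the second, we prove a bound of order $s_0/\underline\kappa$ and show that it is attained. The same arguments give the exact dependence of the model size and the contraction rates on $\underline\kappa$. Without an upper bound on the sparse eigenvalues, the order $s_0\log p$ cannot be improved.

**Related work**. Posterior contraction for these priors is due to [3, 6]. Posterior selection consistency under signal strength conditions is proved in [11, 13]. General VB theory for sparse regression [9, 14, 16, 17] works at the scale $s_0\log p$.

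The closest result is that of Li, Golub and Lu [12] for linear regression. They show that VB inherits selection consistency if $s_0=o(\log p)$, the true model is well conditioned, and its complement has polynomially small posterior mass. They also note that VB reweights models by a determinant factor, which appears in fixed dimension in [20]. Our examples amplify this factor. In model (1), they and our upper bound identify $s_0\asymp\log p$ as the boundary for such inheritance. Other failures of mean-field inference include its tendency to choose one of several nearly equal features [5], mode collapse [18], and errors in proportional asymptotics [8, 15].

Our upper bound counts LASSO supports by the random sampling method of Clarkson and Shor [7], in a form close to Tuza's set-pair inequality [19]. We combine this with a sparse eigenvalue argument familiar from the LASSO literature [4].

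**Organization**. Section 2 gives the setting, Section 3 the results and Section 4 a discussion. The lower bounds are proved in Section 5 and the upper bound in Section 6.

## 2 Problem setup

**Notation**. The design matrix $X$ has rows $x_i^\top$, largest Euclidean column norm $\|X\|$ and largest absolute entry $\|X\|_\infty$. The support of $\theta$ is $S_\theta$. We identify $\mathbb R^S$ with the vectors supported in $S$, and write $1_S$ for the indicator vector and $\Gamma_S$ for a principal submatrix. The prediction loss is $\|p_\theta-p_0\|_n^2=n^{-1}\sum_i(\Psi(x_i^\top\theta)-\Psi(x_i^\top\theta_0))^2$.

**Assumption 1.** The labels follow (1) at a parameter $\theta_0$ whose support $S_0$ has size $s_0\ge1$, and $n\le p$.

### 2.1 The prior and the variational approximation

The prior draws a size $k$ from $\pi_p$, a uniform support of that size, and independent coefficients with density $(\lambda/2)e^{-\lambda|x|}$ on the support. As in [17], we fix $A_1,\dots,A_4>0$ and $\alpha\ge2$ and consider the conditions
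$$A_1p^{-A_3}\le \pi_p(k)/\pi_p(k-1)\le A_2p^{-A_4},\qquad 1\le k\le p,\tag{2}$$
$$2\|X\|\sqrt{\log p}\le\lambda\le\alpha\|X\|\sqrt{\log p}.\tag{3}$$
The VB posterior is
$$Q^*=\operatorname*{arg\,min}_{Q\in\mathcal Q}\mathrm{KL}(Q\|\Pi(\cdot|Y)),\qquad \mathcal Q=\Big\{\prod_{j=1}^p\big[\gamma_jN(\mu_j,\sigma_j^2)+(1-\gamma_j)\delta_0\big]\Big\}.\tag{4}$$

All our results also hold for two variants. The first minimizes over all product measures. The second globally minimizes the Jaakkola–Jordan surrogate [10] used by the algorithm in [17]. This surrogate replaces each term $\log\cosh u$, $u=x_i^\top\theta/2$, of the negative log-likelihood by a tangent quadratic majorant, and also optimizes the points of tangency. These majorants have second derivative at most one, and tangency at zero gives $u^2/2$.

We write $Q^*$ for any of the three, and allow its objective to exceed the infimum by one, so that existence is not an issue. The inclusion probabilities are $\gamma_j=Q^*(\theta_j\ne0)$, and the selected set is $\hat S=\{j:\gamma_j>1/2\}$.

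### 2.2 Conditions on the design matrix

Let $W=\operatorname{diag}(\Psi'(x_i^\top\theta_0))$. We use the constants of [3, 17], with $v\neq0$ throughout:
$$\underline\kappa=\inf_{\|v_{S_0^c}\|_1\le7\|v_{S_0}\|_1}\frac{\|W^{1/2}Xv\|_2^2}{\|X\|^2\|v\|_2^2},\qquad \underline\kappa(m)=\inf_{|S_v|\le m}\frac{\|W^{1/2}Xv\|_2^2}{\|X\|^2\|v\|_2^2},\qquad \overline\kappa(m)=\sup_{|S_v|\le m}\frac{\|Xv\|_2^2}{\|X\|^2\|v\|_2^2}.$$
Call a sequence $(X,\theta_0)$ *regular* if $\|X\|\asymp\sqrt n$, $\|X\|_\infty=O(1)$ and, for some $M_n\to\infty$,
$$M_ns_0\sqrt{\log p}=o(\sqrt n),\qquad \overline\kappa(M_ns_0)=O(1),\qquad \min\{\underline\kappa,\underline\kappa(M_ns_0)\}\gtrsim1 .$$
Regular sequences satisfy the design assumptions of [17] with all compatibility constants bounded.

## 3 Main results

The first two theorems hold along any sequence with $n\le p$ and $s$ even such that
$$\log p=o(s),\qquad \log s=o(\log p),\qquad s\log p=o(\sqrt n).\tag{5}$$
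Examples are $p=n$ with $s\asymp\log^2n$, and $\log p\asymp n^{1/5}$ with $s\asymp n^{1/4}$. Constants in this section depend only on $A_1,\dots,A_4,\alpha$.

**Theorem 1.** *Under (5), there are a regular sequence $(X,\theta_0)$ with $s_0=2s$, and sets $T_0\subset S_0$ and $T_1\subset S_0^c$ of size $s$, with the following property. With probability tending to one, simultaneously for all $\pi_p$ satisfying (2) and all $\lambda\in[1/p,\ \alpha\|X\|\sqrt{\log p}]$,*
$$\Pi(S_\theta=T_0|Y)\ge1-p^{-c},\qquad \sum_{j=1}^p|\gamma_j-1_{T_1}(j)|=o(s).$$
*The set $T_0$ carries at least $99\%$ of $\|\theta_0\|_2^2$.*

Thus the posterior finds all the large coefficients and makes no false discovery. In contrast, $|\hat S\triangle T_1|=o(s)$, so VB has false discovery proportion $1-o(1)$ and true positive rate $o(1)$. The statement is simultaneous, so it covers $\lambda=1$ and any data-driven choice of $\lambda$ in the given range.

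If the signal strength may depend on the prior, the posterior can be made to recover $S_0$ exactly.

**Theorem 2.** *Assume (5) and fix an integer $K\ge2$. For each of (a) and (b) there are designs such that, for every sequence of priors satisfying (2)–(3), some $\theta_0$ with $s_0=s$ has the following properties. The sequence $(X,\theta_0)$ is regular, $\overline\kappa(s\sqrt{\log p})\le3$, and both $\underline\kappa$ and $\underline\kappa(s\sqrt{\log p})$ lie in $[c/K,1/K]$. Moreover, with probability tending to one:*

*(a) For a set $T_1\subset S_0^c$ of size $Ks_0$,*
$$\Pi(S_\theta=S_0|Y)\ge1-p^{-c},\qquad \sum_{j=1}^p|\gamma_j-1_{T_1}(j)|=o(s_0),$$
*and $Q^*$ gives mass $1-o(1)$ to the set where*
$$\|\theta-\theta_0\|_2^2\ge cK^2\frac{s_0\log p}{\|X\|^2},\qquad \|p_\theta-p_0\|_n^2\ge cK\frac{s_0\log p}{n}.$$

*(b) $\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\ge Ks_0/15$.*

**Remark.** In (a), the shortest $95\%$ VB credible interval equals $\{0\}$ for all but $o(s_0)$ of the non-zero coefficients.

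We next give the matching upper bound, which is non-asymptotic.

**Theorem 3.** *There are constants $C_0,C,p_0$ such that the following holds for $p\ge p_0$. Assume (2)–(3), put $d=s_0/\underline\kappa$, and suppose*
$$\|X\|\ge C_0\|X\|_\infty\, d\sqrt{\log p}.\tag{6}$$
*Let $m\le p$ be an integer with $m\ge C_0d\,\overline\kappa(m)$, or let $m=p$. Then, with probability at least $1-2/p$,*
$$\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\le Cd\log(m/d).\tag{7}$$
*On the same event, $\Pi(\Theta_n^c|Y)\le p^{-d}$ and $Q^*(\Theta_n^c)\le C\log(m/d)/\log p$, where $\Theta_n$ is the set of $\theta$ with*
$$|S_\theta|\le Cd,\qquad\|\theta-\theta_0\|_1\le \frac{Cd\sqrt{\log p}}{\|X\|},\qquad n\|p_\theta-p_0\|_n^2\le\|W^{1/2}X(\theta-\theta_0)\|_2^2\le Cd\log p .$$

For regular sequences one may take $m\asymp d$, so the divergence is $O(s_0)$. On $\Theta_n$ we also have $\|X\|^2\|\theta-\theta_0\|_2^2\le Cd\log p/\underline\kappa(Cd+s_0)$.

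Suppose the upper sparse eigenvalues are bounded and the lower constants are all of order $\kappa$. The results then compare as follows, where $a_n\to\infty$ is arbitrary. Every entry of the last column is attained in Theorem 2.

| Quantity | Bound in [17] | Exact worst-case order |
|---|---|---|
| KL divergence | $\kappa^{-3}s_0\log p$ | $\kappa^{-1}s_0$ |
| Model size | $a_n\kappa^{-3}s_0$ | $\kappa^{-1}s_0$ |
| Squared prediction loss | $a_n\kappa^{-5}s_0\log p/n$ | $\kappa^{-1}s_0\log p/n$ |
| Squared $\ell_2$ loss | $a_n\kappa^{-5}s_0\log p/\lVert X\rVert^2$ | $\kappa^{-2}s_0\log p/\lVert X\rVert^2$ |

**Remark.** For every distribution $Q$ and event $E$, the data processing inequality gives
$$Q(E)\log\frac1{\Pi(E|Y)}\le\mathrm{KL}(Q\|\Pi(\cdot|Y))+\log2.\tag{8}$$
Consider a regular sequence satisfying (2)–(3), for which $\Pi(S_\theta\ne S_0|Y)\le p^{-c}$ with probability tending to one. By (7) and (8), $Q^*(S_\theta=S_0)\to1$ in probability whenever $s_0=o(\log p)$. By Theorem 2(a), this can fail when $s_0/\log p\to\infty$ arbitrarily slowly.

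Finally, the logarithm in (7) cannot be deleted.

**Theorem 4.** *Let $s\ge1$ satisfy the last two conditions in (5). There are designs with $\|X\|\asymp\sqrt n$ and $\|X\|_\infty\le1$, and parameters with $s_0=s$ and $\min\{\underline\kappa,\underline\kappa(s\sqrt{\log p})\}\ge c$, such that under (2)–(3), with probability tending to one,*
$$\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\ge c\,s_0\log p .$$

## 4 Discussion

Within a model whose information matrix has correlation matrix $\Gamma_S$, a product distribution loses about $-\frac12\log\det\Gamma_S$ in log evidence. This is a constant per variable, which is negligible for estimation rates. Summed over more than $\log p$ variables, it can outweigh posterior odds that are larger than any power of $p$. The failure lies in the objective, so it persists under better optimization, non-Gaussian variational slabs and removal of the Jaakkola–Jordan bound.

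The examples are worst cases and do not contradict the simulations with independent features in [17]. They balance two competing models to within $O(s_0)$ in log evidence. Theorem 3 shows that some such balance is unavoidable: on regular sequences under (2)–(3), $Q^*$ gives vanishing mass to events of posterior probability $e^{-a_ns_0}$.

We have not determined the exact dependence on $\overline\kappa$ between the extremes of Theorems 2 and 4, nor whether (7) holds for $\lambda$ below the range (3).

## 5 Proofs of the lower bounds

Write $L=\log p$ and take $p$ large. For a scale $N>0$, chosen separately in Sections 5 and 6, put
$$\beta=N\theta/2,\qquad \beta_0=N\theta_0/2,\qquad \Lambda=2\lambda/N,\qquad \xi=2X^\top(Y-E_{\theta_0}Y)/N .$$
Let $f(\beta)$ be the negative log-likelihood up to an additive constant, so that $\nabla f(\beta_0)=-\xi$. Let $F=f+\Lambda\|\cdot\|_1$. With respect to $(\delta_0+\mathrm{Leb})^{\otimes p}$, the posterior density is
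$$Z^{-1}e^{-F(\beta)-\operatorname{pen}(|S_\beta|)},\qquad e^{-\operatorname{pen}(k)}=\pi_p(k)\binom pk^{-1}(\Lambda/2)^k.\tag{9}$$
Set $\tau_-=A_4/2$ and $\tau_+=A_3+3$. If $2p^{-3/2}\le\Lambda\le3\alpha\sqrt L$, then (2) gives
$$\tau_-L\le\operatorname{pen}(k)-\operatorname{pen}(k-1)\le\tau_+L,\qquad1\le k\le p/2.\tag{10}$$
We also use a consequence of Chebyshev's inequality. If $\Sigma$ is a sum of independent $[0,1]$-valued variables, then $\operatorname{Var}\Sigma\le E\Sigma$, so
$$P(\Sigma\le r)\ge1/3\quad\Longrightarrow\quad E\Sigma\le2r+12.\tag{11}$$

In Sections 5.1 and 5.2, unnamed constants may depend on the fixed parameters of the construction. All error terms are uniform over $\pi_p$ satisfying (2) and $\Lambda$ in the above range.

### 5.1 A family of designs

Let $N$ be the largest power of two with $N^2\le n/2$. We use two sign matrices with $N^2$ rows.

The matrix $U$ has rows indexed by $(a,b)\in\mathbb F_N^2$, columns indexed by $x\in\mathbb F_N\setminus\{0\}$, and entries $(-1)^{\operatorname{Tr}(ax+bx^3)}$. A uniformly chosen row consists of four-wise independent signs [1]. We keep only the $O(s)$ columns that we need.

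The matrix $U'$ has $p$ columns, with pairwise inner products at most $3N\sqrt L$ in absolute value. A random sign matrix has this property with positive probability, by Hoeffding's inequality. Hence
$$\|Uw\|_2^2=N^2\|w\|_2^2,\quad \|Uw\|_4^4\le3N^2\|w\|_2^4,\quad \Big|\frac{\|U'w\|_2^2}{N^2}-\|w\|_2^2\Big|\le\frac{3\sqrt L}{N}\|w\|_1^2.\tag{12}$$

Let $T$ be a disjoint union of groups $T_0,T_1$ and possibly $T_2$, whose sizes are fixed positive integer multiples of $s$. Split each group into pairs, and let the matrix $M$ swap the members of every pair. For $v\in\mathbb R^T$, let $\bar v_k$ be its mean on $T_k$ and put $v_k^\circ=v_{T_k}-\bar v_k1_{T_k}$. Define a symmetric matrix $\Gamma$ by
$$v^\top\Gamma v=\sum_k\big(\|v_k^\circ\|_2^2+\rho_k\langle v_k^\circ,Mv_k^\circ\rangle\big)+s\,h(\bar v),\tag{13}$$
where $\rho_k\in\{0,1/2\}$ and $h$ is a fixed positive definite quadratic form. The first sum is at least $\frac12\sum_k\|v_k^\circ\|_2^2$.

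Both $\Gamma$ and $\bigoplus_k(I+\rho_kM)$ preserve the groupwise constant vectors, and they agree on the orthogonal complement. So the spectrum of $\Gamma$ lies in a fixed compact subset of $(0,\infty)$. Each of $\Gamma$, $\Gamma^{1/2}$ and $\Gamma_{T_i}^{-1}$ is a matrix of $2\times2$ diagonal blocks plus a matrix with entries $O(1/s)$. In particular, all have bounded absolute row sums, and
$$\Gamma_{jj}=1+O(1/s),\qquad D_i:=-\tfrac12\log\det\Gamma_{T_i}=-\tfrac{|T_i|}4\log(1-\rho_i^2)+O(1).\tag{14}$$

Let $X$ be block diagonal, with block $U\Gamma^{1/2}$ on the columns $T$ and the corresponding columns of $U'$ on $T^c$. Complete it to $n$ rows with zeros. Take $\beta_0\in\mathbb R^T$ groupwise constant, with entries $O(\sqrt L)$.

Then $\|X\|_\infty=O(1)$ and $N\le\|X\|\le(1+o(1))N$. Also $\|X\theta_0\|_\infty=o(1)$, so $W_{ii}=1/4+o(1)$. By (5) and (12),
$$N^{-2}\|Xv\|_2^2=v_T^\top\Gamma v_T+\|v_{T^c}\|_2^2+o(\|v\|_2^2),$$
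uniformly over the cone defining $\underline\kappa$ and over $s_0\sqrt L$-sparse vectors. Thus $(X,\theta_0)$ is regular with $M_n=\sqrt L$.

**The likelihood on $T$.** Put $\tilde\xi=2X_T^\top(Y-\frac12)/N-\Gamma\beta_0$. For $\beta\in\mathbb R^T$, let
$$\tilde F_0(\beta)=\tfrac12(\beta-\beta_0)^\top\Gamma(\beta-\beta_0)+\Lambda\|\beta\|_1,\qquad \tilde F(\beta)=\tilde F_0(\beta)-\tilde\xi^\top\beta .$$
Since $0\le u^2/2-\log\cosh u\le u^4/12$, (12) lets us choose the additive constant in $f$ so that
$$0\le\tilde F(\beta)-F(\beta)\le C\|\beta\|_2^4/n,\qquad\beta\in\mathbb R^T.\tag{15}$$
Here $\tilde F$ is exactly the Jaakkola–Jordan majorant with tangency at zero.

With probability tending to one, for $i=0,1$,
$$\|\tilde\xi\|_\infty=o(\sqrt L),\qquad 1_{T_i}^\top\tilde\xi=o(s/\sqrt L),\qquad\tilde\xi_{T_i}^\top\Gamma_{T_i}^{-1}\tilde\xi_{T_i}=|T_i|+o(s).\tag{16}$$
To see this, put $u=X\theta_0/2$. The vector $\tilde\xi-\xi_T=X_T^\top(\tanh u-u)/N$ has norm at most $C\|u\|_\infty\|u\|_4^2=o(1)$, so it suffices to treat $\xi_T$. Hoeffding's inequality gives $\|\xi_T\|_\infty=O_P(\sqrt{\log s})$. The sum $1_{T_i}^\top\xi$ has variance $O(s)$. The quadratic form is the squared norm of a rank $|T_i|$ projection of $2(Y-E_{\theta_0}Y)$, so it has mean $(1+o(1))|T_i|$ and variance $O(s)$. Now use (5).

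**The coordinates outside $T$.** Let $B_r(\lambda)$ be the likelihood ratio of the second block against zero, averaged over uniform supports of size $r$ in $T^c$ and Laplace coefficients. Then $E_{\theta_0}B_r(\lambda)=1$, and $B_r(\lambda)\le2^rB_r(\lambda')$ for $\lambda'\le\lambda\le2\lambda'$. Apply Markov's inequality on a dyadic grid of $O(L)$ values of $\lambda$. With probability tending to one, $B_r(\lambda)\le(2p^{A_4/4})^r$ for all $r\ge1$ and all admissible $\lambda$.

Given $\beta_T$ with support size $k$, the posterior odds of $r$ active coordinates in $T^c$ against none are therefore at most
$$(A_2p^{-A_4})^r\binom{k+r}{r}B_r(\lambda)\le p^{-A_4r/2}.\tag{17}$$
Here we used $\binom{k+r}r\le(|T|+1)^r$ and $|T|=p^{o(1)}$. In Sections 5.2 and 5.3 we work on the event where (16) and (17) hold.

### 5.2 Two competing models

For $i=0,1$, the minimizer of $\tilde F_0$ on $\mathbb R^{T_i}$ has the form $m_i1_{T_i}$, because averaging increases neither term of $\tilde F_0$. In both examples $2\sqrt L\le m_i=O(\sqrt L)$, and we assume this from now on.

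By (16), the vector $b^i=m_i1_{T_i}+\Gamma_{T_i}^{-1}\tilde\xi_{T_i}$ has entries $m_i+o(\sqrt L)$ on $T_i$. It therefore minimizes $\tilde F$ on $\mathbb R^{T_i}$, and
$$\tilde F(b^i)=\tilde F_0(m_i1_{T_i})-|T_i|/2+o(s).\tag{18}$$
The vector $g^i=\Gamma(b^i-\beta_0)-\tilde\xi$ equals $-\Lambda$ on $T_i$. It differs from $\Gamma(m_i1_{T_i}-\beta_0)$ by $o(\sqrt L)$ in sup norm. Expanding about $b^i$ gives, for $\beta\in\mathbb R^T$ and $v=\beta-b^i$,
$$\tilde F(\beta)-\tilde F(b^i)\ge\tfrac12v^\top\Gamma v-\sum_{j\in T\setminus T_i}(|g^i_j|-\Lambda)_+|v_j|.\tag{19}$$
Finally, define
$$\Phi(S)=\min_{\mathbb R^S}\tilde F+\operatorname{pen}(|S|),\qquad \mathcal E_i=-\Phi(T_i)+\tfrac{|T_i|}2\log(2\pi).$$
The next lemma says that the posterior compares the numbers $\mathcal E_i+D_i$, whereas VB compares the $\mathcal E_i$.

**Lemma 1.** *Suppose that $s/50\le\mathcal E_1-\mathcal E_0\le s$ and*
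$$\Phi(S)\ge\min_{i=0,1}\Big\{\Phi(T_i)+\frac{\tau_-}{12}L\,|S\triangle T_i|\Big\}\qquad\text{for all }S\subseteq T.\tag{20}$$
*Then, with $c>0$ depending only on $A_4$:*

*(i) $\Pi(S_\theta\notin\{T_0,T_1\}|Y)\le p^{-c}$, and the log posterior odds of $T_0$ against $T_1$ are $\mathcal E_0+D_0-\mathcal E_1-D_1+o(1)$;*

*(ii) $\mathrm{KL}(Q^*\|\Pi(\cdot|Y))=\max_i(\mathcal E_i+D_i)-\mathcal E_1+o(s)$;*

*(iii) $\sum_j|\gamma_j-1_{T_1}(j)|=o(s)$ and $Q^*(\|\beta_T\|_2\le C\sqrt{sL})\to1$.*

*Proof.* **The posterior.** Let $r_n=C'\sqrt{sL}$ with $C'$ large. By (5) and (15), $F=\tilde F+o(1)$ on the ball of radius $r_n$ in $\mathbb R^T$. Also
$$\tilde F(\beta)-\tilde F(0)\ge c'\|\beta\|_2^2-C\sqrt{sL}\,\|\beta\|_2 .$$
So $F(\beta)-F(0)\ge c'r_n\|\beta\|_2/2$ on the boundary of the ball, and by convexity also outside it. Since $r_n/\sqrt{|T|}\to\infty$, the integral of $e^{-F}$ over the part of any $\mathbb R^S$, $S\subseteq T$, outside the ball is at most $e^{-F(0)-c'r_n^2/4}$.

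On the other hand, $\mathcal E_i+D_i\ge-F(0)-\operatorname{pen}(0)-CsL$. For large $C'$, the total unnormalized mass outside the ball is thus at most $e^{-sL}e^{\mathcal E_i+D_i}$.

By strong convexity of $\tilde F$, the mass of a model $S\subseteq T$ inside the ball is at most
$$(1+o(1))\,e^{-\Phi(S)}(2\pi)^{|S|/2}(\det\Gamma_S)^{-1/2}.$$
For $S=T_i$ this is an asymptotic equality. Indeed, $\tilde F$ is quadratic on the positive orthant, and $N(b^i,\Gamma_{T_i}^{-1})$ gives mass $1-o(1)$ to the part of that orthant in the ball.

Adding or deleting one index changes $\log\det\Gamma_S$ by $O(1)$. At most $|T|^r=p^{o(r)}$ subsets of $T$ lie at distance $r$ from $T_i$. Summing with (20) and (17) proves (i), and also gives
$$\log Z=\max_i(\mathcal E_i+D_i)+O(1),$$
$$\Pi\big(\min_i|S_\theta\triangle T_i|\ge r\,\big|\,Y\big)\le p^{-cr}\quad(1\le r\le s),\qquad\Pi(\|\beta_T\|_2>r_n|Y)\le3e^{-sL}.\tag{21}$$

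**An upper bound on the objective.** Take $Q=N(b^1,I)$ on $\mathbb R^{T_1}$. Its entropy is $\frac{|T_1|}2\log(2\pi e)$. Since $b^1_j\ge\sqrt L$, we have $E_Q\tilde F=\tilde F(b^1)+\frac12\operatorname{tr}\Gamma_{T_1}+o(1)$. By (14) and (15), all three versions of $Q^*$ satisfy
$$\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\le\log Z-\mathcal E_1+o(s)=O(s).\tag{22}$$

**A lower bound on the objective.** Apply (8) to (21) with $r=s/\sqrt L$. This gives $Q^*(\|\beta_T\|_2>r_n)=o(1)$, and $Q^*(|S_\theta\triangle T_i|\le r)\ge1/3$ for some $i$. By (11),
$$\sum_j|\gamma_j-1_{T_i}(j)|=E_{Q^*}|S_\theta\triangle T_i|=o(s).\tag{23}$$

Let $Q'$ be the $Q^*$-law of $\beta_T$ conditioned on the box $[-r_n,r_n]^T$. It is still a product measure. Let $\Pi_T$ be the posterior law of $\beta_T$. The box has $Q^*$-probability $1-o(1)$, so data processing and splitting over the box and its complement give
$$\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\ge(1-o(1))\,\mathrm{KL}(Q'\|\Pi_T)-\log2 .$$
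Applying (11) and the variance bound preceding it to $\|\beta\|_2^2/r_n^2$ gives $E_{Q'}\|\beta\|_2^4=O(r_n^4)$. Hence $E_{Q'}F=E_{Q'}\tilde F+o(1)$.

Let $S$ be the support under $Q'$. By (23), $E_{Q'}|S\triangle T_i|=o(s)$. By concavity of the binary entropy, $S$ has entropy $o(s)$.

Given $S$, the active coordinates are independent, with variances $\sigma_j^2$ say. Jensen's inequality gives
$$E_{Q'}[\tilde F\,|\,S]\ge\min_{\mathbb R^S}\tilde F+\tfrac12\sum_{j\in S}\Gamma_{jj}\sigma_j^2 .$$
The differential entropy of coordinate $j$ is at most
$$\tfrac12\log(2\pi e\sigma_j^2)\le\tfrac12\Gamma_{jj}\sigma_j^2+\tfrac12\log(2\pi/\Gamma_{jj}).$$
By (17), the density of $\Pi_T$ is at most twice the expression in (9). Combining these facts,
$$\mathrm{KL}(Q'\|\Pi_T)\ge\log Z+E_{Q'}\Phi(S)-\tfrac{|T_i|}2\log(2\pi)-o(s).$$

Now $\Phi(T_0)-\Phi(T_1)=O(s)$. So (20) gives $\Phi(S)\ge\Phi(T_i)$ when $|S\triangle T_i|\le s$, and $\Phi(S)\ge\Phi(T_i)-O(s)$ always. The first case has $Q'$-probability $1-o(1)$. Therefore
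$$\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\ge\log Z-\mathcal E_i-o(s).$$
Comparison with (22) forces $i=1$, which proves (ii) and (iii). ∎

### 5.3 The selection examples

*Proof of Theorem 1.* Take three groups of size $s$, with $(\rho_0,\rho_1,\rho_2)=(\frac12,0,0)$ and
$$h(\bar v)=(\bar v_0+\bar v_1)^2+(\epsilon\bar v_0-\epsilon\bar v_1-\bar v_2)^2+\bar v_2^2 .$$
Let
$$\beta_0=t1_{T_0}+(\epsilon t+\delta)1_{T_2},\qquad t=B\sqrt L,\qquad\delta=1/(40\epsilon t).$$
Fix $B\ge6\alpha$ with $B^2\ge1080\tau_+$. Then fix $\epsilon\in(0,1/10]$ with $270\epsilon^2B^2\le\tau_-$. The claim about $\|\theta_0\|_2^2$ is immediate.

With the upper sign for $i=0$,
$$\tilde F_0(m1_{T_i})/s=\tfrac12\big[(m-t)^2+(\delta\pm\epsilon m)^2+(\epsilon t+\delta)^2\big]+\Lambda|m|.$$
Hence $m_i=(t-\Lambda\mp\epsilon\delta)/(1+\epsilon^2)$. Since $\Lambda\le t/2$, we have $b_j^i\ge t/3$ on $T_i$. The two models have equal size, so (18) gives
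$$\mathcal E_1-\mathcal E_0=\frac s{20}\cdot\frac{1-\Lambda/t}{1+\epsilon^2}+o(s)\in\Big[\frac s{50},\frac s{20}\Big].$$
By (14), $D_0-D_1=\frac s4\log\frac43+O(1)\ge0.07s$. The theorem therefore follows from Lemma 1 once (20) is checked, since $e^{-s/100}\le1/p$ eventually.

Suppose first that, for some $i$, the set $S$ omits at least a quarter of $T_{1-i}$. For $\beta\in\mathbb R^S$, the vector $v=\beta-b^i$ vanishes on the omitted part. So $s\bar v_{1-i}^2\le4\|v_{1-i}^\circ\|_2^2\le8v^\top\Gamma v$. The first and last squares in $h$ then give $s\bar v_i^2\le18v^\top\Gamma v$ and $s\bar v_2^2\le v^\top\Gamma v$. Altogether, $\|v\|_2^2\le30v^\top\Gamma v$.

Put $y=\delta\pm\epsilon m_i$, so that $|y|\le\epsilon t+o(1)$. On $T_0,T_1,T_2$, the vector $\Gamma(m_i1_{T_i}-\beta_0)$ takes the values
$$m_i-t+\epsilon y,\qquad m_i-t-\epsilon y,\qquad-y-\epsilon t-\delta,$$
and its value on $T_i$ is $-\Lambda$. Hence $(|g_j^i|-\Lambda)_+\le3\epsilon t$ for all $j$. Minimizing coordinatewise in (19),
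$$\tilde F(\beta)-\tilde F(b^i)\ge\frac{t^2}{540}|T_i\setminus S|-135\epsilon^2t^2|S\setminus T_i|\ge2\tau_+L|T_i\setminus S|-\frac{\tau_-}2L|S\setminus T_i|.$$
Together with (10), this gives (20).

In the remaining case, $|S|\ge3s/2$. Keeping only the first square in $h$ shows that $\tilde F_0\ge s(\Lambda t-\Lambda^2/2)$ everywhere. At $(t-\Lambda)1_{T_0}$, the function $\tilde F_0$ exceeds this value by at most $\epsilon^2t^2s+o(sL)$.

Replacing $\tilde F_0$ by $\tilde F$ changes each restricted minimum by $o(sL)$, since all minimizers have norm $O(\sqrt{sL})$ and $\|\tilde\xi\|_2=o(\sqrt{sL})$. Thus
$$\Phi(S)-\Phi(T_0)\ge\tau_-Ls/2-\epsilon^2t^2s-o(sL)\ge\tau_-Ls/4.$$
Since $|S\triangle T_0|\le3s$, (20) follows. ∎

*Proof of Theorem 2.* Take two groups, with $|T_0|=s$ and $|T_1|=Ks$. Let $(\rho_0,\rho_1)=(\frac12,0)$ for (a) and $(0,\frac12)$ for (b). We fix a small $\delta>0$ and then a much smaller $\epsilon>0$, both depending only on $\tau_\pm$ and $\alpha$. Put
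$$a=\frac1{(1+\epsilon)K},\qquad\omega=\frac{\epsilon^2}{\tau_+},\qquad h(\bar v)=K\big[(a\bar v_0+\bar v_1)^2+\omega\bar v_1^2\big],\qquad\beta_0=\frac{z+\Lambda}a1_{T_0},$$
with $z$ chosen below. By (3), $4\sqrt L\le\Lambda\le3\alpha\sqrt L$.

On the groupwise constant vectors, $\Gamma$ has trace $Ka^2+1+\omega\le2$ and determinant $Ka^2\omega$. Its spectrum therefore lies in $[\omega/(8K),2]$. Its Rayleigh quotient at $1_{T_0}$ is $Ka^2\le1/K$. This gives the stated compatibility bounds.

**Choice of $z$.** For $z>\epsilon\Lambda$, direct minimization gives $am_0=z-\epsilon\Lambda$, $m_1=z/(1+\omega)$ and
$$\frac{\tilde F_0(m_01_{T_0})-\tilde F_0(m_11_{T_1})}{Ks}=\phi(z):=\epsilon\Lambda z-\frac{\epsilon^2\Lambda^2}2-\frac{\omega z^2}{2(1+\omega)}.$$
We choose $z$ to solve
$$Ks\,\phi(z)=\operatorname{pen}(Ks)-\operatorname{pen}(s)-\tfrac{(K-1)s}2\log(2\pi e)+\tfrac s{25}.$$
By (10), the required value of $\phi$ lies in $[\tau_-L/3,\,2\tau_+L]$. At the left end of the range
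$$\tau_-\sqrt L/(9\alpha)\le\epsilon z\le\tau_+\sqrt L\tag{24}$$
we have $\phi\le\tau_-L/3$, and at the right end $\phi\ge2\tau_+L$. So there is a solution in this range. For small $\epsilon$ it satisfies $m_i\ge2\sqrt L$, $ab^0_j\ge z/2$ on $T_0$, and $b_j^1\ge z/2$ on $T_1$. By (18), $\mathcal E_1-\mathcal E_0=s/25+o(s)$.

**Verification of (20).** On $T_1$ we have $g^0_j=-(1+\epsilon)\Lambda+o(\sqrt L)$. On $T_0$ we have $g_j^1=-(\Lambda+\omega m_1)/(1+\epsilon)+o(\sqrt L)$. By (24), $\omega m_1\le\epsilon\Lambda/4$, so $|g_j^1|<\Lambda$ on $T_0$. Let $\beta\in\mathbb R^S$ and $O=T_1\setminus S$.

If $|O|\le\delta Ks$, put $v=\beta-b^1$. Then
$$|O|z^2/4\le\sum_{j\in O}v_j^2\le2\|v_1^\circ\|_2^2+2\delta Ks\bar v_1^2\le(4+2\delta/\omega)\,v^\top\Gamma v.$$
By (19) and (24), for small $\delta$ and $\epsilon$,
$$\tilde F(\beta)-\tilde F(b^1)\ge\frac{(\epsilon z)^2}{32\epsilon^2+16\delta\tau_+}|O|\ge2\tau_+L|O|.$$
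With (10), this gives (20).

If $|O|>\delta Ks$, put $v=\beta-b^0$. This vector vanishes on $O$, so $\delta Ks\bar v_1^2\le\|v_1^\circ\|_2^2$. It follows from (13) that
$$\|v_{T_1}\|_2^2\le(4/\delta)\,v^\top\Gamma v,\qquad Ka^2\|v_{T_0}\|_2^2\le(8/\delta)\,v^\top\Gamma v .$$
Hence (19) yields
$$\begin{aligned}\tilde F(\beta)-\tilde F(b^0)&\ge\frac\delta{24}\big(Ka^2\|v_{T_0}\|_2^2+\|v_{T_1}\|_2^2\big)-2\epsilon\Lambda\|v_{T_1}\|_1\\&\ge\frac{\delta z^2}{96}|T_0\setminus S|-\frac{24\epsilon^2\Lambda^2}\delta|S\setminus T_0|.\end{aligned}$$
For small $\epsilon$, the first coefficient is at least $2\tau_+L$ by (24), and the second is at most $\tau_-L/2$. Again (20) follows.

**Conclusion.** In case (b), Lemma 1(ii) shows that the divergence is $\frac{Ks}4\log\frac43+o(s)\ge Ks/15$.

In case (a), the log posterior odds of $T_0=S_0$ against $T_1$ are at least $0.03s$, so Lemma 1 gives both selection statements. With $Q^*$-probability tending to one, $\beta$ vanishes on at least half of $T_0$. The entries of $\beta_0$ on $T_0$ exceed $K\sqrt L$, so $\|\beta_T-\beta_0\|_2^2\ge K^2sL/2$. This is the $\ell_2$ bound.

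By Lemma 1(iii), the linear predictors in the first block are uniformly $o(1)$ with $Q^*$-probability tending to one. On that event,
$$n\|p_\theta-p_0\|_n^2\ge\tfrac15(\beta_T-\beta_0)^\top\Gamma(\beta_T-\beta_0)\ge\omega KsL/80 .\qquad∎$$

### 5.4 Large sparse eigenvalues

*Proof of Theorem 4.* Use $N,U,U'$ from Section 5.1. Split the $p$ coordinates into $s$ groups of size at least $\lfloor p/s\rfloor$. For $j$ in group $k$, form column $j$ of $X$ by stacking $U_{\cdot k}$, $\epsilon U'_{\cdot j}$ and zeros.

Let $\beta_0$ equal $t=B\sqrt L$ at one coordinate of each group and zero elsewhere. Fix $B>3\alpha$ with $(B-3\alpha)^2\ge2(\tau_++\tau_-)$. The small constant $\epsilon$ is chosen last, and $C$ below does not depend on it.

By (12), the lower compatibility constants are at least $\epsilon^2/9$. Theorem 3, whose proof does not use the present theorem, applies with $s\le d=O(s)$ and gives $\Pi(\Theta_n^c|Y)\le p^{-s}$. Hoeffding's inequality, applied separately to the two blocks of rows, gives $\|\xi\|_\infty\le3\epsilon\sqrt L$ with probability tending to one.

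Let $u_k$ be the sum of $\beta$ over group $k$. Suppose $\|\beta\|_1=O(s\sqrt L)$ and $\|X(\theta-\theta_0)\|_2^2=O(sL)$, as holds on $\Theta_n$. Then all linear predictors are $o(1)$, and up to an additive constant
$$F(\beta)=\tfrac12\sum_k(u_k-t)^2+\frac{\epsilon^2}{2N^2}\|U'(\beta-\beta_0)\|_2^2-\xi^\top\beta+\Lambda\|\beta\|_1+o(sL).$$

Put $\psi=\Lambda t-\Lambda^2/2$. If each group has exactly one active coordinate, with value in $[t-\Lambda,t-\Lambda+1]$, then $F\le s\psi+C\epsilon sL$. So
$$Z\ge\lfloor p/s\rfloor^se^{-\operatorname{pen}(s)-s\psi-C\epsilon sL}.$$
On $\Theta_n$, a vector with $r$ empty groups has $F\ge s\psi-C\epsilon sL+r(t-\Lambda)^2/2$. Each $\Theta_n\cap\mathbb R^S$ has volume at most $e^{o(sL)}$ in $\beta$. The increments of $\operatorname{pen}$ at sizes $O(s)$ are at least $(1+\tau_-)L$. If $S$ has $n_k$ elements in group $k$, we obtain
$$\Pi(\theta\in\Theta_n,\,S_\theta=S\,|\,Y)\le p^{C\epsilon s}\prod_{k=1}^sp^{-n_k-\tau_-|n_k-1|}.\tag{25}$$

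If $Q^*(\Theta_n^c)\ge1/6$, the theorem follows from (8). Otherwise (11) shows that $|\hat S|=O(s)$. Call a group *exceptional* for $S$ if $n_k\ne1$, or if $S$ meets $\hat S$ in that group.

Each group is exceptional with $Q^*$-probability at least $1/2$. This is clear if the group meets $\hat S$. If it does not, then
$$Q^*(n_k=1)\le Q^*(n_k\text{ is odd})=\tfrac12\Big(1-\prod_j(1-2\gamma_j)\Big)\le\tfrac12,$$
where the product runs over the group. So the event $E$ that at least $s/4$ groups are exceptional has $Q^*(E)\ge1/3$, and $Q^*(E\cap\Theta_n)\ge1/6$.

For a single group, the factors in (25) sum to at most $1$ over its non-exceptional configurations. Over the exceptional ones they sum to at most $ep^{-\tau_-}+|\hat S|/p\le p^{-c_1}$, where $c_1=\min(\tau_-,1)/2$. For small $\epsilon$, therefore,
$$\Pi(E\cap\Theta_n|Y)\le2^sp^{C\epsilon s-c_1s/4}\le p^{-c_1s/8}.$$
Inequality (8) completes the proof. ∎

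## 6 Proof of the non-asymptotic upper bound

Now take $N=\|X\|$, so that $4\sqrt L\le\Lambda\le2\alpha\sqrt L$. Constants depend only on $A_1,\dots,A_4,\alpha$, and $C_0$ is chosen last. We work on the event $\|\xi\|_\infty\le2\sqrt L$, which has probability at least $1-2/p$ by Hoeffding's inequality.

Since $\underline\kappa\le1/4$ and $\|X\|\le\sqrt n\|X\|_\infty$, condition (6) gives $4s_0\le d\le\sqrt p$. Put
$$H=4X^\top WX/N^2,\qquad F_S=\min_{\mathbb R^S}F,\qquad\Phi^*=\min_{|S|\le p/2}\{F_S+\operatorname{pen}(|S|)\}.$$
We first bound the divergence by $\log Z+\Phi^*+Cd$. We then bound $Z$ by grouping the models into $(m/d)^{O(d)}$ classes. This replaces the count of all $p^{O(d)}$ small models used in [17].

### 6.1 Localization

The first lemma is the usual cone argument [3, 6], combined with the self-concordance of the logistic loss [2]. Let
$$\mathcal B=\{\beta:\|\beta-\beta_0\|_1\le C_1d\sqrt L\},\qquad C_1\ge32\alpha,\quad C_0\ge3C_1.$$

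**Lemma 2.** *Write $v=\beta-\beta_0$. On $\mathcal B$ we have $H/2\preceq\nabla^2f\preceq2H$ and*
$$n\|p_\theta-p_0\|_n^2\le v^\top Hv\le8\big(F(\beta)-F(\beta_0)+2\Lambda^2d\big).\tag{26}$$
*For all $\beta\in\mathbb R^p$,*
$$F(\beta)-F(\beta_0)\ge\Lambda\|v\|_1/8-2\Lambda^2d.\tag{27}$$

*Proof.* On $\mathcal B$, (6) gives $|x_i^\top(\theta-\theta_0)|\le2/3<\log2$. Since $|(\log\Psi')'|\le1$, we have $W_{ii}/2\le\Psi'(x_i^\top\theta)\le2W_{ii}$. This gives the Hessian bounds. As $4W_{ii}^2\le W_{ii}$, it also gives the first inequality in (26).

Using $\|\xi\|_\infty\le\Lambda/2$, we have on $\mathcal B$
$$F(\beta)-F(\beta_0)\ge\tfrac14v^\top Hv+\tfrac\Lambda4\|v\|_1+\tfrac\Lambda4\big(\|v_{S_0^c}\|_1-7\|v_{S_0}\|_1\big).$$
If the bracket is negative, the definition of $\underline\kappa$ gives $\|v_{S_0}\|_1\le\frac12(d\,v^\top Hv)^{1/2}$. In either case,
$$F(\beta)-F(\beta_0)\ge\tfrac18v^\top Hv+\tfrac\Lambda4\|v\|_1-2\Lambda^2d.$$
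This proves (26), and (27) on $\mathcal B$. On the boundary of $\mathcal B$ the right side is at least $\Lambda\|v\|_1/8$, and convexity extends that lower bound outwards. ∎

**Lemma 3.** *We have $\mathrm{KL}(Q^*\|\Pi(\cdot|Y))\le\log Z+\Phi^*+Cd$. Moreover, for some $C_2$ not depending on $C_1$, the set*
$$\mathcal G=\{\beta:|S_\beta|\le C_2d,\ F(\beta)\le F(\beta_0)+C_2dL\}$$
*satisfies $\Pi(\mathcal G^c|Y)\le p^{-d}$.*

*Proof.* Let $S$ attain $\Phi^*$ and let $b$ minimize $F$ on $\mathbb R^S$. Comparison with $S_0$, using (10) and (27), gives $|S|\le Cd$.

For $j\in S$, minimality gives $F_{S\setminus j}\ge F_S+\tau_-L$. In particular $b_j\neq0$, so $\partial_jF(b)=0$. The Hessian of $f$ is everywhere dominated by $X^\top X/N^2$, whose diagonal entries are at most one. Hence setting $b_j$ to zero increases $F$ by at most $b_j^2/2$, and $b_j^2\ge2\tau_-L$.

Take $Q=N(b,I)$ on $\mathbb R^S$. Then $E_Qf\le f(b)+|S|/2$. The same bound holds for the Jaakkola–Jordan majorant tangent at $b$. For a standard normal $g$,
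$$\Lambda\big(E|b_j+g|-|b_j|\big)=2\Lambda E(g-|b_j|)_+\le\frac{\Lambda}{2|b_j|}\le C .$$
The entropy of $Q$ is non-negative, so the first claim follows. Since KL divergence is non-negative, it also gives
$$Z\ge e^{-\Phi^*-Cd}\ge\pi_p(0)e^{-F(\beta_0)-CdL}.$$

By (27), the function $e^{-(F-F(\beta_0))/2}$ is at most $e^{\Lambda^2d}$. Its integral over a model of size $k$ is at most $e^{\Lambda^2d}(32/\Lambda)^k$. With $q=16A_2p^{-A_4}$, it follows that
$$Z\,\Pi(\mathcal G^c|Y)\le\pi_p(0)e^{-F(\beta_0)+2\Lambda^2d}\Big(\sum_{k>C_2d}q^k+e^{-C_2dL/2}\sum_{k\ge0}q^k\Big).$$
Taking $C_2$ large proves the second claim. ∎

Set $C_3=(1+\tau_-)C_2$ and $C_1=2(C_3+\tau_-)+32\alpha$. By (27),
$$\mathcal G\subseteq\{F\le F(\beta_0)+(C_3+\tau_-)dL\}\subseteq\mathcal B.\tag{28}$$

### 6.2 The Kullback–Leibler divergence

Call a set $J$ a *core* if
$$|J|\le C_2d,\qquad F_J\le F(\beta_0)+C_3dL,\qquad F_{J\setminus j}\ge F_J+\tau_-L\quad\text{for all }j\in J.$$
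For each core, fix a minimizer $b^J$ of $F$ on $\mathbb R^J$. It lies in $\mathcal B$ and has support exactly $J$.

**Lemma 4.** *There are at most $(m/d)^{C_2d}e^{2d}$ cores.*

*Proof.* Let $V(J)=\{j:|\partial_jf(b^J)|\ge\Lambda\}$. The optimality conditions give $J\subseteq V(J)$.

We claim that $|V(J)|\le m$. This is trivial if $m=p$. Otherwise, let $w\in\mathbb R^n$ be the vector of fitted probabilities at $b^J$ minus the true ones. Then $\nabla f(b^J)+\xi=2X^\top w/N$, and $\|w\|_2^2\le CdL$ by (26). If $V(J)$ contained a set $V$ of size $m$, we would have
$$4mL\le\frac{m\Lambda^2}4\le\frac4{N^2}\|X_V^\top w\|_2^2\le4C\,\overline\kappa(m)\,dL.$$
For $C_0>C$, this contradicts the choice of $m$.

Now draw a random set $R\subseteq\{1,\dots,p\}$, including each index independently with probability $d/m\le1/2$. Suppose $R\cap V(J)=J$. Then $|\partial_jf(b^J)|<\Lambda$ on $R\setminus J$, so $b^J$ minimizes $F$ on $\mathbb R^R$.

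The loss is strictly convex in the linear predictor. Hence all minimizers on $\mathbb R^R$ share the same linear predictor and the same gradient of $f$. So $J=\{j\in R:|\partial_jf(b^J)|\ge\Lambda\}$ is determined by $R$.

The events $\{R\cap V(J)=J\}$ are therefore disjoint as $J$ ranges over the cores. Each has probability at least
$$(d/m)^{|J|}(1-d/m)^m\ge(d/m)^{C_2d}e^{-2d}.\qquad∎$$

**Lemma 5.** *For every core $J$, the matrix $H_J$ is invertible and $(\det H_J)^{-1/2}\le e^{Cd}$.*

*Proof.* Write $b=b^J$ and take $u\in\mathbb R^J$ with $u^\top Hu<\tau_-L$. Suppose that a coordinate in $J$ of $b+tu$ first vanishes at some $t_0\in(0,1]$. Since $J$ is a core, $F(b+t_0u)\ge F_J+\tau_-L$. Let $t\le t_0$ be the first time at which $F(b+tu)=F_J+\tau_-L$.

By (28), the segment from $b$ to $b+tu$ lies in $\mathcal B$. Along it the $\ell_1$ norm is affine, and $F$ has derivative zero at $b$. Lemma 2 then gives $\tau_-L\le t^2u^\top Hu$, a contradiction.

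Applying this to $\pm u$ shows that the ellipsoid $\{u^\top H_Ju<\tau_-L\}$ lies in the box $\{|u_j|<|b_j|,\ j\in J\}$. So $H_J$ is invertible and $(H_J^{-1})_{jj}\le b_j^2/(\tau_-L)$. Also $H_{J\cap S_0}\succeq4\underline\kappa I$. Jacobi's identity for complementary minors and Hadamard's inequality give
$$\det H_J^{-1}=\frac{\det\big((H_J^{-1})_{J\setminus S_0}\big)}{\det H_{J\cap S_0}}\le(4\underline\kappa)^{-s_0}\prod_{j\in J\setminus S_0}\frac{b_j^2}{\tau_-L}\le\exp\Big(\frac d4+\frac{2\|b_{S_0^c}\|_1}{\sqrt{\tau_-L}}\Big).$$
Finally, $\|b_{S_0^c}\|_1\le C_1d\sqrt L$ because $b\in\mathcal B$. ∎

*Proof of Theorem 3.* Let $S$ be the support of some point of $\mathcal G$. Choose $J=J(S)\subseteq S$ to minimize $F_J+\tau_-L|J|$, and put $r=|S\setminus J|$. Then $F_J\le F_S+\tau_-Lr$, and $J$ is a core.

We integrate $e^{-F}$ over $\mathcal B\cap\mathbb R^S$. Fix $\beta_{S\setminus J}$. On the resulting convex slice, let $b\in\mathbb R^J$ be the minimizing value of $\beta_J$. Strong convexity from Lemma 2 gives
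$$F\ge F_S+\tfrac14(\beta_J-b)^\top H_J(\beta_J-b).$$
By Lemma 5, the integral over the slice is at most $e^{Cd-F_S}$. The remaining coordinates range over a set of volume at most $(2C_1d\sqrt L)^r/r!\le L^{r/2}e^{2C_1d}$. Hence
$$\int_{\mathcal B\cap\mathbb R^S}e^{-F}\le e^{Cd-F_J}\big(p^{\tau_-}\sqrt L\big)^r .$$

A core of size $k$ has $\binom{p-k}r$ supersets of size $k+r$. By (2) and (9),
$$\binom{p-k}re^{-\operatorname{pen}(k+r)}\le e^{-\operatorname{pen}(k)}\binom{k+r}r\Big(\frac{A_2\Lambda}{2p^{A_4}}\Big)^r\le2^ke^{-\operatorname{pen}(k)}\big(A_2\Lambda p^{-A_4}\big)^r.$$
The unnormalized mass in $\mathcal G$ of all models with $J(S)=J$ is thus at most
$$e^{Cd-F_J-\operatorname{pen}(|J|)}\sum_{r\ge0}\big(A_2\Lambda\sqrt L\,p^{-A_4/2}\big)^r\le2e^{Cd-\Phi^*}.$$

Sum over the cores using Lemma 4. Since $\Pi(\mathcal G|Y)\ge1/2$, we obtain $\log Z+\Phi^*\le Cd\log(m/d)$. Lemma 3 now gives (7). By (26) and (28), $\beta\in\mathcal G$ implies $\theta\in\Theta_n$, so the remaining claims follow from Lemma 3 and (8). ∎

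## References

[1] Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms 7* (1986), 567–583.

[2] Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat. 4* (2010), 384–414.

[3] Atchadé, Y. On the contraction properties of some high-dimensional quasi-posterior distributions. *Ann. Statist. 45* (2017), 2248–2273.

[4] Belloni, A., and Chernozhukov, V. Least squares after model selection in high-dimensional sparse models. *Bernoulli 19* (2013), 521–547.

[5] Carbonetto, P., and Stephens, M. Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. *Bayesian Anal. 7* (2012), 73–108.

[6] Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. Bayesian linear regression with sparse priors. *Ann. Statist. 43* (2015), 1986–2018.

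[7] Clarkson, K. L., and Shor, P. W. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom. 4* (1989), 387–421.

[8] Ghorbani, B., Javadi, H., and Montanari, A. An instability in variational inference for topic models. arXiv:1802.00568.

[9] Huang, Q., Zhang, H., and Zhang, H. A structured variational Bayes method for sparse linear regression: theory and computation. arXiv:2612.04907.

[10] Jaakkola, T. S., and Jordan, M. I. Bayesian parameter estimation via variational methods. *Stat. Comput. 10* (2000), 25–37.

[11] Lee, J., Chae, M., and Martin, R. Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

[12] Li, H., Golub, Y., and Lu, X. Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

[13] Li, H., and Lu, X. Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

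[14] Lin, B., Ge, C., and Liu, J. S. A variational spike-and-slab approach for group variable selection. arXiv:2309.16855.

[15] Qiu, J. Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression. arXiv:2310.09931.

[16] Ray, K., and Szabó, B. Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc. 117* (2022), 1270–1281.

[17] Ray, K., Szabó, B., and Clara, G. Spike and slab variational Bayes for high dimensional logistic regression. *Advances in Neural Information Processing Systems 33* (2020). arXiv:2010.11665.

[18] Sheng, S., Wu, B., and González-Sanz, A. Mode collapse of mean-field variational inference. arXiv:2510.17063.

[19] Tuza, Z. Inequalities for two set systems with prescribed intersections. *Graphs Combin. 3* (1987), 75–80.

[20] Zhang, Y., and Yang, Y. Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.
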